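# From Space Back to Time: Local Stratification in Linear Higher-Order Datalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear Higher-Order Datalog with negation when the number of strata may grow with the database. Charalambidis, Kostopoulos and Rondogiannis proved that, for $k\ge1$, stratified linear programs of order $k+1$ capture $(k-1)$-EXPSPACE. They conjectured that the space bound survives local stratification with polynomially many strata. We define local stratification for this language and prove the conjecture, allowing as many as $\exp_{k-1}(n^{O(1)})$ strata. More generally, let $f\ge 1$ be any bound whose binary value can be computed and stored in $(k-1)$-fold exponential space. Locally stratified linear programs with $f(n)+O(1)$ strata capture exactly the queries decided by alternating machines in simultaneous space $\exp_{k-1}(n^{O(1)})$ and time $f(n)\cdot\exp_{k-1}(n^{O(1)})$. This scale runs from $(k-1)$-EXPSPACE to $k$-EXPTIME. We also give a decidable extension of the stratified linear fragment that admits restricted forms of non-linear and unstratified recursion and still captures $(k-1)$-EXPSPACE under the well-founded semantics. The database need not be ordered.

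**Keywords:** Higher-Order Datalog, Local Stratification, Descriptive Complexity.

## 1 Introduction

Higher-Order Datalog with negation (Bogaerts et al. 2024) is a rule language for problems far beyond NP. For $k\geq1$, its programs of order $k+1$ capture $k$-EXPTIME under the well-founded semantics (Charalambidis et al. 2025). Their models are too large to store, so it matters which programs can be queried without building a model. Charalambidis et al. (2026) showed that the *stratified linear* programs can, and that these capture $(k-1)$-EXPSPACE.

Their fragment has a fixed number of strata. It excludes, for example, the rule that a player wins if she can move to a position from which her opponent does not win, even when all plays are short. They conjectured that their space bound persists under a suitable notion of *local* stratification with polynomially many strata. Their evaluation procedure does not yield this. It is built from a known stratification, and the exponent in its space bound increases with each stratum. A local stratification depends on the database, is too large to store, and is only promised to exist.

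In this paper we prove the conjecture and determine the expressive power for growing numbers of strata. Write $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$. Let $\mathsf A_k(f)$ be the class of queries decided by alternating machines in space $\exp_{k-1}(n^{O(1)})$ and time $f(n)\exp_{k-1}(n^{O(1)})$, where $n$ is the number of constants. Table 1 lists the results.

**Table 1.** Expressive power under the well-founded semantics. The first and last rows were known. The bound $f$ is admissible in the sense of Section 3.

| Fragment | Order 2 | Order $k+1$ |
|---|---|---|
| Stratified linear | PSPACE | $(k-1)$-EXPSPACE |
| Locally stratified linear, $\exp_{k-1}(n^{O(1)})$ strata | PSPACE | $(k-1)$-EXPSPACE |
| Descending (Definition 3.2) | PSPACE | $(k-1)$-EXPSPACE |
| Locally stratified linear, $f(n)+O(1)$ strata | $\mathsf A_1(f)$ | $\mathsf A_k(f)$ |
| Locally stratified linear, any number of strata | EXPTIME | $k$-EXPTIME |
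| Stratified linear plus the rule `u :- not u` | EXPTIME | $k$-EXPTIME |
| Unrestricted | EXPTIME | $k$-EXPTIME |

The same space classes arise from tail recursion in functional programs (Jones 2001) and in higher-order modal fixpoint logic (Bruse et al. 2021; 2026), where the idea of exempting lower-order recursion from the restriction also appears. Those restrictions are fixed by the program text. Local stratification is due to Przymusinski (1988), and Rondogiannis and Symeonidou (2018) give a higher-order version for a different semantics. Our version discards rule instances refuted by lower strata, as weak and modular stratification do (Przymusinska and Przymusinski 1990; Ross 1994).

Our upper bound has a counterpart for machines in Borodin's simulation of bounded alternation, reported by Chandra et al. (1981). It uses the path halving of Savitch (1970), pebbling (Paterson and Hewitt 1970), and the well-founded inductions of Denecker and Vennekens (2007). The treatment of proof trees follows ideas of Ruzzo (1980), Ullman and Van Gelder (1988), and Esparza et al. (2010).

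The contributions are the following.

- **Extension of Stratification:** We define locally stratified programs, and a decidable class of *descending* programs. Both contain all stratified linear programs.
- **Lower Bound Simulation:** For admissible $f$, every query in $\mathsf A_k(f)$ is expressed with $f(n)+O(1)$ linear strata.
- **Upper Bound and Evaluation:** One procedure, which is never given the stratification, yields the matching upper bound. It also handles non-linear strata whose proof trees have at most $\exp_k(n^{O(1)})$ leaves, and all descending programs.
- **Limits:** No admissible bound that outgrows every $\exp_{k-1}(n^d)$ preserves $(k-1)$-EXPSPACE, unless time $T=\exp_k(m)$ can be simulated in space $T^\varepsilon$ for every $\varepsilon>0$. Also, a single undefined atom lifts stratified linear programs to $k$-EXPTIME.

Sections 2 and 3 introduce the language and the fragments. Sections 4 and 5, with Appendix A, prove the characterizations. Section 6 treats the limits.

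## 2 Higher-Order Datalog with Negation: Preliminaries

We use the language and semantics of Bogaerts et al. (2024). Predicate types and argument types are given by $\pi::=o\mid\rho\to\pi$ and $\rho::=\iota\mid\pi$. The type $\iota$ has order $0$, the type $o$ has order $1$, and $\rho\to\pi$ has order $\max\{\mathit{order}(\rho)+1,\mathit{order}(\pi)\}$.

*Expressions* are built from variables and constants by typed application. A *literal* is an expression of type $o$, an equality between individuals, or the negation of either. A *rule* has the form $p\,R_1\cdots R_t\leftarrow \mathsf L_1,\dots,\mathsf L_m$, where the $R_i$ are distinct variables. A *program* is a finite set of rules. It has *order $k+1$* if its predicate constants have order at most $k+1$ and its variables have order at most $k$. Throughout, $k\ge1$ is fixed and programs have order $k+1$.

**Definition 2.1** (Charalambidis et al. 2026). A program is *stratified linear* if its predicate constants can be assigned strata so that, in each rule, all body predicates lie strictly below the head, with at most one exceptional occurrence. That occurrence lies in the stratum of the head and is the leading symbol of a positive literal.

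Programs contain no individual constants. A *database* $D$ supplies facts for first-order input predicates, which head no rules. We consider databases with $n\ge2$ constants, which disregards finitely many isomorphism types. The type $\iota$ denotes the set of these constants, and a predicate type denotes the set of all two-valued relations of that type.

A *ground atom* is $p(\bar d)$, where $\bar d$ is a full tuple of such objects. An *instance for* $p(\bar d)$ is a rule for $p$ together with an assignment to its variables that gives $\bar d$ to the head. A fact of $D$ has one instance, with empty body.

A *signed atom* is $\alpha$ or $\neg\alpha$ for a ground atom $\alpha$. A *partial interpretation* is a consistent set $K$ of signed atoms, and atoms that it does not mention are undefined. We write $K^-$ for its negative part and $\neg U$ for $\{\neg\alpha:\alpha\in U\}$.

**Definition 2.2.** Under $K$ and an assignment, an expression of predicate type denotes a three-valued relation over two-valued arguments. A *completion* of this relation replaces each undefined entry by true or false. An individual is its own completion.

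Let $h$ be a predicate variable or constant, read from the assignment or from $K$ respectively. The expression $h\,E_1\cdots E_t$ is true at $\bar e$ if $h(\bar d,\bar e)$ is true for all completions $d_i$ of the values of the $E_i$. It is false if $h(\bar d,\bar e)$ is false for all of them, and undefined otherwise. Negation and conjunction follow the strong Kleene tables.

An instance has the value of its body, and is *live* in $K$ if it is not false in $K$. A literal *names* $q(\bar d)$ in $K$ if it is a positive literal $q\,E_1\cdots E_t$ whose arguments have the two-valued values $\bar d$. Truth, falsity and naming persist when $K$ is extended. We call this *persistence*.

**Definition 2.3.** A set $U$ of ground atoms is *unfounded for $K$* if $K\cup\neg U$ is consistent and makes every instance for every atom of $U$ false. A partial interpretation $M$ is a *three-valued stable model* if:

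- **(M0)** An atom is true in $M$ iff some instance for it is true in $M$, and false iff all its instances are false.
- **(M1)** The true atoms can be listed so that each has an instance that is true in $M^-$ together with the earlier atoms.
- **(M2)** Every set unfounded for $M$ consists of atoms false in $M$.

The least such model, which always exists, is the *well-founded model*. Those without undefined atoms are the *stable models*.

This spells out the definition of Bogaerts et al. (2024). Let $I$ be the true atoms and $J$ the non-false atoms. Then (M0) says that $(I,J)$ is a fixpoint of their approximator $A$. Given this, (M1) says that $I=\operatorname{lfp}A(\cdot,J)_1$. Condition (M2) says that no $J'$ with $I\subseteq J'\subsetneq J$ is a prefixpoint of $A(I,\cdot)_2$, that is, $J=\operatorname{lfp}A(I,\cdot)_2$.

## 3 Locally Stratified and Descending Programs

The value of a higher-order argument depends on the model. We therefore define a local stratification together with the model that it produces.

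**Definition 3.1.** A *local stratification* of a program $\mathsf P$ on $D$ is a partition of the ground atoms into strata $H_1,\dots,H_m$ for which the following process succeeds. Put $N_0=\emptyset$, and for $j=1,\dots,m$:

1. Take the instances for atoms of $H_j$ that are live in $N_{j-1}$. Each of their literals must be true in $N_{j-1}$ or name, in $N_{j-1}$, an atom of $H_j$.
2. Delete the true literals and replace the others by the atoms they name. This gives a negation-free propositional program $\mathsf P_j$.
3. Obtain $N_j$ from $N_{j-1}$ by making the least model of $\mathsf P_j$ true and the rest of $H_j$ false.

The stratification is *linear* if every rule of every $\mathsf P_j$ has at most one body atom. It has *fringe at most $F$* if every atom in the least model of each $\mathsf P_j$ has a proof tree in $\mathsf P_j$ with at most $F$ leaves. A program is *locally stratified linear* if it has a linear local stratification on every database.

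Linear stratifications have fringe at most $1$. A stratified linear program is locally stratified linear with $O(1)$ strata: give each atom the stratum of its predicate.

For each predicate type we reserve a predicate `smaller` for proper inclusion, defined by exactly these rules:

```
exceeds(P,Q) :- P(X1,...,Xt), not Q(X1,...,Xt).
smaller(P,Q) :- exceeds(Q,P), not exceeds(P,Q).
```

**Example 1.** In Generalized Geography, also considered by Bogaerts et al. (2024), two players move a token along edges to unused vertices. Let `V` be the set of unused vertices.

```
eq(P,Q)      :- not exceeds(P,Q), not exceeds(Q,P).
minus(V,Y,X) :- V(X), not (X=Y).
win(V,X)     :- edge(X,Y), V(Y), eq(W,minus(V,Y)),
                smaller(W,V), not win(W,Y).
```

This program is not stratified. Ordering the `win` atoms by the size of `V` gives a linear local stratification with $n+O(1)$ strata. If positions are themselves relations, and `edge` is defined by non-recursive rules, the same rules form a third-order program with exponentially many strata. Our results place its queries in EXPSPACE. $\Box$

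Definition 3.1 refers to the database. The next condition can be checked from the program text, and it also admits programs with undefined atoms.

**Definition 3.2.** A program is *descending* if its predicate constants can be divided into ordered *layers*, with no body predicate above the head of its rule, as follows.

Each layer has a number $e\ge0$, and its predicates agree on the types of their first $e$ arguments, the *parameters*. In a rule of the layer with head $p\,V_1\cdots V_e\,\bar R$, every body occurrence of a predicate of the layer is one of:

- *guarded*: $e\geq1$, its first argument is a variable $W$, and the body contains the *guard* $\mathtt{smaller}(W,V_1)$, with `smaller` in a lower layer;
- *stationary*: it is not guarded, and its first $e$ arguments are $V_1,\dots,V_e$.

Each layer is also assigned one of two kinds.

- In a *free* layer, all arguments of its predicates other than the parameters have order at most $k-1$.
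- In a *linear* layer, each rule has at most one stationary occurrence. It leads a positive literal, and all predicates in the arguments of that literal are plain.

Here a predicate is *plain* if it neither belongs to a free layer nor depends on one through a chain of rules.

There are finitely many choices of layers, parameters and kinds, so the property is decidable. Stratified linear programs are the case in which all layers are linear and $e=0$. Guarded occurrences may be repeated, negated, or placed inside arguments. Example 1 is descending.

**Example 2.** Each of the following two predicates forms a free layer with parameter `R`.

```
tc(R,X,Y) :- R(X,Y).
tc(R,X,Y) :- tc(R,X,Z), tc(R,Z,Y).
wins(R,X) :- R(X,Y), not wins(R,Y).
```

The first is non-linear. The second is undefined at the drawn positions of `R`. $\Box$

A program defines the query that maps $D$ to the atoms of its first-order output predicates that are true in the well-founded model. Under *brave* or *cautious* reasoning one takes those true in some or in every stable model. All queries are generic, that is, invariant under renaming constants. A fragment *captures* a class if it defines exactly the queries whose evaluation problem is in the class.

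Call a function of $n$ **small** if it is bounded by $\exp_{k-1}(n^d)$ for some constant $d$. Sums and products of small functions are small, and $(k-1)$-EXPSPACE is small space. A function $f\ge1$ is **admissible** if $f(n)$ can be written in binary on a work tape in small space. Thus $\mathsf A_k(f)$ consists of the queries decided by an alternating machine in small space, all of whose computations halt within $f(n)g(n)$ steps for some small $g$.

We use the following results of Chandra et al. (1981), for constructible bounds $t$ that are at least linear:
$$\mathrm{ATIME}(t)\subseteq\mathrm{SPACE}(t)\subseteq\mathrm{ATIME}(t^2),\qquad \mathrm{ASPACE}(t)=\mathrm{TIME}(2^{O(t)}).\tag{1}$$
They give $\mathsf A_k(1)=(k-1)$-EXPSPACE and $\bigcup_d\mathsf A_k(\exp_k(n^d))=k$-EXPTIME.

## 4 Simulation of Alternating Turing Machines

In this section we prove the lower bound. We may assume that there is one output predicate, `out`.

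**Theorem 4.1.** *Let $f$ be admissible. Every query in $\mathsf A_k(f)$ is defined by a program of order $k+1$ that has, on every database, a linear local stratification with at most $f(n)+O(1)$ strata.*

We cut the computation tree into $f(n)$ bands of small height. One stratum traverses a band by linear recursion, and obtains the values at the bottom of the band from the preceding stratum.

### 4.1 Representation of Strings

We use the number representation of Charalambidis et al. (2025). Let $B_{0,d}$ be the set of $d$-tuples of constants, and let $B_{i+1,d}$ be the set of predicates on $B_{i,d}$. A strict linear order `Ord` on the constants orders every $B_{i,d}$ lexicographically. An element of $B_{k,d}$ has order $k$ and represents a bit string of length $\exp_{k-1}(n^d)$, indexed by $B_{k-1,d}$. We call it a *word*.

The order also fixes an encoding $x$ of the database and a candidate output tuple $\bar a$. It consists of $1^n$ followed by the truth tables of the input relations and of the singletons $\{a_i\}$, each segment using its own tape symbols. In rules, `O` abbreviates `Ord` together with variables for $\bar a$.

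The next lemma adapts the simulation of Charalambidis et al. (2026) to higher-order inputs.

**Lemma 4.2.** *Fix $d$, and let $R$ be a property of $x$ and words $y_1,\dots,y_j$ that is decidable in small space. Some stratified linear program of order $k+1$ defines a predicate `r(O,Y1,...,Yj)` that holds iff `Ord` is a strict linear order and $R$ holds.*

*Proof.* Consider formulas built from applications, equality, connectives, and quantifiers over types of order at most $k$. Each is defined by non-recursive rules of order $k+1$. We introduce a predicate for every subformula, with its free variables as arguments, and express existential quantification by a variable that occurs only in the body. Such formulas say that `Ord` is a strict linear order. They also define the lexicographic orders, since $X<Y$ iff some element lies in $Y\setminus X$ and $X,Y$ agree above it. Hence they define first elements and successors.

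Take a deterministic one-tape machine for $R$, and choose $d'$ so that $B_{k-1,d'}$ indexes all the cells it needs. Represent a configuration by a tuple `C` of predicates on these cells. There is one for each tape symbol, and one for each state to mark the head. Acceptance and the one-step relation are expressed by formulas.

So is the property of being the initial configuration. The input has a fixed number of segments, each indexed by a definably ordered set. The formula asserts, for each segment, that there is an order isomorphism from its index set onto an interval of cells. It requires these intervals to be consecutive from the first cell, the symbols to match, and all other cells to be blank. The isomorphisms are relations of order at most $k$.

It remains to add these rules, where `initial` also checks `Ord`:

```
run(Ord,C)     :- accepting(C).
run(Ord,C)     :- step(Ord,C,C'), run(Ord,C').
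r(O,Y1,...,Yj) :- initial(O,Y1,...,Yj,C), run(Ord,C).
```
$\Box$

### 4.2 The Simulation of the Machine

*Proof of Theorem 4.1.* Choose $L=\exp_{k-1}(n^{d_0})$ so that the alternating machine halts within $f(n)L$ steps and its configurations have $L$-bit descriptions. We may assume that every configuration has two successors. A halting configuration is existential and is its own successor, and a move that exceeds the space bound rejects.

Write $C_v$ for the configuration reached from $C$ by the choices $v\in\{0,1\}^*$. Let $\mathit{val}_0(C)$ say that $C$ is accepting. Let $\mathit{val}_{t+1}(C)$ be the disjunction of $\mathit{val}_t$ over the successors if $C$ is existential, and their conjunction otherwise.

We define a set of *positions*. There are positions $\top$ and $\bot$ of rank $0$. For $1\le j\le f(n)$, the positions of rank $j$ are the triples $(j,C,u)$ with $u\in\{0,1\}^L$. Put $\langle j,C\rangle=(j,C,0^L)$ for $j\ge1$. Let $\langle0,C\rangle$ be $\top$ if $C$ is accepting and $\bot$ otherwise.

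The *test* of $X=(j,C,u)$ is $\langle j-1,C_u\rangle$. For a truth value $b$, call $v$ *open* if $v0$ is a prefix of $u$ and either $C_v$ is existential and $b$ is false, or $C_v$ is universal and $b$ is true. If some $v$ is open, take the longest and put
$$\mathit{next}_b(X)=(j,C,v10\cdots0).$$
Otherwise $\mathit{next}_b(X)$ is $\top$ if $b$ is true and $\bot$ if $b$ is false.

For large enough $d$, each position can be given a unique code as a word. Since $f$ is admissible, Lemma 4.2 provides three predicates:

- `top(O,X)` says that `X` is $\top$.
- `start(O,X)` says that `X` is $\langle f(n),C\rangle$ for the initial configuration $C$.
- `test(O,X,T,Y,Z)` says that `X` has positive rank, `T` is its test, and `Y` and `Z` are $\mathit{next}_{\rm true}(X)$ and $\mathit{next}_{\rm false}(X)$.

We add the rules

```
acc(O,X)       :- top(O,X).
acc(O,X)       :- test(O,X,T,Y,Z), acc(O,T), acc(O,Y).
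acc(O,X)       :- test(O,X,T,Y,Z), not acc(O,T), acc(O,Z).
out(A1,...,Aq) :- start(O,X), acc(O,X).
```

Let the auxiliary predicates occupy strata $1,\dots,c$. Put `acc(O,X)` in stratum $c+1+j$ if `Ord` is a strict linear order and `X` codes a position of rank $j$. The other `acc` atoms have no live instances, and go in stratum $c+1$. Put `out` in stratum $c+f(n)+2$. In a live instance of the second or third rule, `T` has lower rank than `X`, and `Y` and `Z` have no higher rank. So this is a linear local stratification.

We show by induction on $j$ that `acc` holds at $\langle j,C\rangle$ iff $\mathit{val}_{jL}(C)$. This is the definition for $j=0$. For $j\geq1$, the rules of the stratum follow the walk from $(j,C,0^L)$ that applies $\mathit{next}_b$ at $(j,C,u)$, where $b=\mathit{val}_{(j-1)L}(C_u)$.

We claim that a walk starting at the leftmost leaf below $v$ leaves the subtree of $v$ with last test value $\mathit{val}_{jL-|v|}(C_v)$. Use induction on $L-|v|$. The claim is immediate at a leaf. At an inner node, the walk first leaves the left subtree with the value of that subtree. If $v$ is not open for this value, it is also the value of $v$, and the walk leaves the subtree of $v$. Otherwise the walk enters the right subtree, whose value is then the value of $v$.

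For empty $v$, the claim says that the walk ends at $\top$ iff $\mathit{val}_{jL}(C)$. Taking $j=f(n)$ shows that `out` holds iff the machine accepts the encoding under some order. By genericity the choice of order is irrelevant. $\Box$

## 5 Space-Efficient Computation Without a Given Stratification

We now turn to the upper bounds.

**Theorem 5.1.** *Let $f$ be admissible and $g$ small. Suppose that a program of order $k+1$ has, on every database, a local stratification with at most $f(n)g(n)$ strata and fringe at most $2^{g(n)}$. Then its well-founded model is its unique stable model, and its query is in $\mathsf A_k(f)$.*

**Theorem 5.2.** *Descending programs of order $k+1$ capture $(k-1)$-EXPSPACE under the well-founded semantics. Those whose free layers contain only predicates of order at most $k$ also capture it under brave and under cautious reasoning.*

Theorems 4.1 and 5.1 together give the main characterization.

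**Corollary 5.3.** *For $k\geq1$ and admissible $f$, locally stratified linear programs of order $k+1$ with at most $f(n)+O(1)$ strata capture $\mathsf A_k(f)$. With $\exp_{k-1}(n^{O(1)})$ strata they capture $(k-1)$-EXPSPACE. With no bound on the strata they capture $k$-EXPTIME.*

The second statement is the case $f=1$ of the two theorems, and proves the conjecture. The third holds because there are at most $\exp_k(n^{O(1)})$ ground atoms, and hence no more nonempty strata.

Our evaluation procedure works in rounds. Each round may consult everything established earlier, but holds only a small set of new conclusions at a time. Unfounded sets can be too large to hold, so we single out some that can be recognized by reachability.

**Definition 5.4.** A *selection* is a set of occurrences of body literals in the program. Relative to a selection, a set $U$ of ground atoms is a *trap for $K$* if no atom of $U$ is true in $K$, and every instance for an atom of $U$ that is live in $K$ satisfies:

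- some selected literal is not true in $K$;
- every selected literal that is not true in $K$ names an atom of $U$.

Every trap is unfounded.

**Definition 5.5.** Let $w\ge1$. From a partial interpretation $K$ we may *infer at width $w$*:

- **(I1)** $\alpha$, if some instance for $\alpha$ is true in $K$;
- **(I2)** $\neg\alpha$, if $\alpha$ belongs to a set of at most $w$ atoms that is unfounded for $K$;
- **(I3)** $\neg\alpha$, if $\alpha$ belongs to a trap for $K$, relative to some selection.

A *derivation from $K$* is a sequence $\emptyset=S_0,S_1,\dots,S_t$ of sets of at most $w$ signed atoms. Each $K\cup S_i$ must be consistent, and every member of $S_{i+1}\setminus S_i$ must be inferred from $K\cup S_i$. Let $\Phi_w(K)$ be the union of $K$ and all sets that occur in derivations from $K$.

An inconsistent $K$ has no derivations, so $\Phi_w$ is defined on all sets of signed atoms. The cost of iterating it is linear in the number of rounds, for every program.

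**Lemma 5.6.** *Fix a program of order $k+1$ and $w=\exp_{k-1}(n^d)$. Let membership in $K_0$ be decidable in small space from $D$ and an auxiliary input of small length. There are a small $g$ and an alternating machine that, given these inputs, a signed atom $\ell$, and $1\le r\le2^w$, decides whether $\ell\in\Phi_w^r(K_0)$ in space $g(n)$ and time $r\,g(n)$.*

It then remains to bound the number of rounds. A local stratification with $m$ strata and fringe at most $F$ needs at most $m(2+\lfloor\log_2F\rfloor)$ rounds at width $1$. A descending program needs a small number of rounds at small width. Appendix A proves these bounds, the lemma, and both theorems.

## 6 The Limits of Space-Efficient Recursion

An unconditional proof that more strata give more power would separate $(k-1)$-EXPSPACE from $k$-EXPTIME. We prove a conditional statement.

**Theorem 6.1.** *Let $f$ be admissible, and suppose that for every $d$ we have $f(n)\ge\exp_{k-1}(n^d)$ for all large $n$. Suppose that all locally stratified linear programs of order $k+1$ with $f(n)+O(1)$ strata define queries in $(k-1)$-EXPSPACE. Then*
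$$\mathrm{TIME}(\exp_k(m))\subseteq\mathrm{SPACE}(\exp_k(\varepsilon m))\quad\text{for every }\varepsilon>0.$$

The conclusion would put time $T=\exp_k(m)$ in space $T^\varepsilon$ for every $\varepsilon>0$. For comparison, the simulation of Williams (2025) uses space $O(\sqrt{T\log T})$.

*Proof.* Let $\mathcal L\in\mathrm{TIME}(\exp_k(m))$. A one-tape machine decides it in time $t=O(\exp_k(m)^2)=O(\exp_k(2m))$. An alternating machine can verify a cell of the computation table by guessing the three cells above it and universally choosing one to verify. This decides $\mathcal L$ in space $O(\log t)$ and time $O(t\log t)$.

Consider databases consisting of a linear order on $n$ elements, a marked initial segment of length $m$, and a subset of that segment representing a string $y$. Let $\mathcal Q$ hold iff the database has this form, $\exp_k(2m)\le f(n)$, and $y\in\mathcal L$. The first two conditions are decidable in small space. When they hold, $t=O(f(n))$ and $\log t$ is small. Hence $\mathcal Q\in\mathsf A_k(f)$. By Theorem 4.1 and the hypothesis, $\mathcal Q$ is decidable in space $\exp_{k-1}(n^a)$ for some constant $a\ge2$.

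Fix any $c$, and encode a string $y$ of length $m$ using $n=\lceil2^{2m/c}\rceil$ elements. For large $m$ we have $n\ge m$ and $f(n)\ge\exp_{k-1}(n^c)\ge\exp_k(2m)$. So $\mathcal Q$ decides $y\in\mathcal L$ in space $O(\exp_k(3am/c))$. The constant $a$ does not depend on $c$, which proves the claim. $\Box$

The requirement of plain arguments in Definition 3.2 matters, because an undefined argument turns one recursive call into a conjunction of calls.

**Theorem 6.2.** *Under the well-founded semantics, stratified linear programs of order $k+1$ extended by the single rule `u :- not u` capture $k$-EXPTIME.*

*Proof.* The upper bound holds for all programs of order $k+1$ (Charalambidis et al. 2025). For the converse, use (1) to obtain an alternating machine with small space, normalized as in Section 4.2. Code its configurations by words.

Lemma 4.2 defines `start` and `final` for the initial and accepting configurations. It also defines `some`, relating an existential configuration to each successor, and `both`, relating a universal configuration to its two successors. Add the following rules, where `B` has type $o$ and the only rule for `u` is `u :- not u`.

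```
acc(O,X)       :- final(O,X).
acc(O,X)       :- some(O,X,Y), acc(O,Y).
acc(O,X)       :- both(O,X,Y,Z), pick(O,Y,Z,u).
pick(O,Y,Z,B)  :- B, acc(O,Y).
pick(O,Y,Z,B)  :- not B, acc(O,Z).
out(A1,...,Aq) :- start(O,X), acc(O,X).
```

The displayed rules are stratified linear. By (M0), `u` is undefined. By Definition 2.2, `pick(O,Y,Z,u)` is then true iff `pick` is true for both values of `B`. By (M0) and (M1), the true `acc` atoms form the least set that contains the accepting configurations and is closed under the existential and universal acceptance rules. $\Box$

## 7 Future Work

At order 2, the queries of Theorem 5.2 are in PSPACE, so they reduce to quantified Boolean formulas. It would be useful to find translations compact enough for the solver-based implementation proposed by Charalambidis et al. (2026). Another direction is to enlarge the descending fragment by other decidable tests that guarantee a small number of rounds. Lemma 5.6 would apply to them unchanged.

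## Appendix A Proofs of Section 5

### A.1 Soundness

A *construction from $K_0$* is a finite increasing sequence of partial interpretations that starts at $K_0$. Each step adds an atom with an instance true in the current interpretation, or adds $\neg U$ for a set $U$ unfounded for it. By (M1), every three-valued stable model $M$ is reached by a construction from $M^-$.

**Lemma A.1.** *(a) Let $M$ be a three-valued stable model and $K\subseteq M$. If $U$ is unfounded for $K$, then $\neg U\subseteq M$. (b) The well-founded model is reached by a construction from $\emptyset$.*

*Proof.* (a) Suppose that some atom of $U$ is true in $M$. Let $\alpha$ be the first one in the list of (M1), and let $X$ be the set of atoms before it. The set $M^-\cup X\cup K\cup\neg U$ is consistent, because its positive part is true in $M$ and disjoint from $U$. By persistence, some instance for $\alpha$ is true in this set and all are false, a contradiction. So $M\cup\neg U$ is consistent. By persistence $U$ is unfounded for $M$, and (M2) applies.

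(b) Take a strictly increasing construction from $\emptyset$ that cannot be extended, and let $N$ be its last term. By (a), (M0) and persistence, $N$ is contained in the well-founded model. It suffices to show that $N$ is a three-valued stable model.

By persistence, true atoms of $N$ have a true instance and false atoms have only false instances. Conversely, an atom with a true instance is in $N$ by maximality. If all instances for $\alpha$ are false, then $\alpha$ is not true, so $\{\alpha\}$ is unfounded and $\neg\alpha\in N$. This gives (M0). The order of insertion gives (M1), and maximality gives (M2). $\Box$

**Lemma A.2.** *Let $M$ be a three-valued stable model, $K\subseteq K'\subseteq M$, and $w\le w'$. Anything inferred from $K$ at width $w$ belongs to $M$ and is inferred from $K'$ at width $w'$. Hence $\Phi_w(K)\subseteq\Phi_{w'}(K')\subseteq M$.*

*Proof.* For (I1), use persistence and (M0). For (I2) and (I3), the witnessing set $U$ is false in $M$ by Lemma A.1, so none of its atoms is true in $K'$. By persistence it is unfounded for $K'$.

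Suppose that $U$ is a trap for $K$. An instance live in $K'$ is live in $K$, and a literal not true in $K'$ is not true in $K$. A literal naming an atom of $U$ still names it in $K'$, and so is not true there. Thus $U$ is a trap for $K'$. The last statement follows by induction along derivations. $\Box$

### A.2 The Number of Rounds

**Lemma A.3.** *Let $K$ be contained in a three-valued stable model. Label a finite tree by signed atoms so that each label is inferred at width $w$ from $K$ and the labels of its children. If the tree has fewer than $2^h$ leaves, its root label is in $\Phi_w^h(K)$.*

*Proof.* All labels belong to the model, by Lemma A.2. Use induction on $h$. Follow a path from the root that always enters a child with the most leaves below it. Every subtree hanging off this path has fewer than $2^{h-1}$ leaves, and there is none if $h=1$. The root labels of these subtrees are therefore in $K'=\Phi_w^{h-1}(K)$. By Lemma A.2, the labels of the path, taken as singletons from the leaf upwards, form a derivation from $K'$. $\Box$

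**Lemma A.4.** *Given a local stratification with $m$ strata and fringe at most $F\geq1$, the interpretation $N_m$ of Definition 3.1 is the only three-valued stable model. It equals $\Phi_w^r(\emptyset)$ for all $w\ge1$ and $r\ge m(2+\lfloor\log_2F\rfloor)$.*

*Proof.* Let $M$ be any three-valued stable model and put $h=1+\lfloor\log_2F\rfloor$. Assume that $N_{j-1}\subseteq M$, and let $X$ be the least model of $\mathsf P_j$. A proof tree in $\mathsf P_j$ is a tree of (I1) inferences over $N_{j-1}$. By Lemmas A.2 and A.3,
$$K:=N_{j-1}\cup X\subseteq\Phi_1^h(N_{j-1})\subseteq M.$$

Let $U=H_j\setminus X$ and select all body literals. An instance for an atom of $U$ that is live in $K$ is live in $N_{j-1}$, so it gives a rule of $\mathsf P_j$. Each of its literals is true in $K$ or names an atom of $U$. At least one names an atom of $U$, since $X$ is a model of $\mathsf P_j$. So $U$ is a trap for $K$, and
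$$N_j=K\cup\neg U\subseteq\Phi_1^{h+1}(N_{j-1})\subseteq M.$$
By induction and Lemma A.2, $N_m\subseteq\Phi_w^r(\emptyset)\subseteq M$. Equality holds because $N_m$ decides every atom. $\Box$

Now fix a descending program. A *block* consists of all ground atoms of one layer with given parameter values. The *level* of an atom is the pair formed by its layer and the number of tuples in its first parameter. The second component is $0$ if there is no first parameter or it is an individual. Levels are ordered lexicographically.

A type of order $i$ has at most $\exp_i(n^{O(1)})$ elements, by induction on $i$. So the number of levels is small, and blocks of free layers have small size.

By (M0), `smaller` denotes proper inclusion in every three-valued stable model. Consider an instance for an atom of a block $H$ whose guards all hold. Variables have two-valued values, so Definition 2.2 gives the following *locality* property. An expression of the instance depends only on atoms in $H$ and on atoms of lower levels. If it contains no stationary occurrence, it depends only on lower levels.

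**Lemma A.5.** *In a three-valued stable model $M$ of a descending program, no atom of a plain predicate is undefined.*

*Proof.* Otherwise, let $U$ be the set of such atoms at the lowest level that has any. Their rules mention only plain predicates. Consider an instance for an atom of $U$ that is live in $M$. It is not true, by (M0), and its guards hold. By locality, its expressions without a stationary occurrence are two-valued. So it has a literal led by a stationary occurrence, and that literal names an undefined atom, which lies in $U$. Hence $U$ is unfounded for $M$, contradicting (M2). $\Box$

**Lemma A.6.** *For a descending program, let $r$ bound the number of levels and let $w\geq1$ bound the size of blocks of free layers. Let $M$ be a three-valued stable model and $K_0\subseteq M$. Suppose that either*

1. *$M$ is reached by a construction from $K_0$, or*
2. *$K_0$ contains all signed atoms of $M$ in free layers.*

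*Then $\Phi_w^r(K_0)=M$.*

*Proof.* Let $H$ be a block, and let $K$ satisfy $K_0\subseteq K\subseteq M$ and agree with $M$ below the level of $H$. By Lemma A.2 and induction on levels, it suffices to show that $\Phi_w(K)$ contains the restriction of $M$ to $H$. An instance with a failing guard is false in $K$. Locality applies to all other instances for atoms of $H$.

*Linear layer.* Select the literals led by stationary occurrences. In an instance whose guards hold, the unselected literals have the same values in $K$ and $M$. So do the arguments of the selected literal, if there is one. They are two-valued by Lemma A.5, so this literal names an atom of $H$ in $K$.

Let $\alpha\in H$ be true in $M$, and take the instance supplied by (M1). Its unselected literals are true in $K$. If it has no selected literal, $\alpha$ is inferred from $K$. Otherwise that literal names some $\beta\in H$. The literal is true in $M^-\cup X$, where $X$ is the set of atoms before $\alpha$. The arguments of $\beta$ are completions of its arguments there, so $\beta\in X$. Moreover $\alpha$ is inferred from $K\cup\{\beta\}$. By induction along the list, $\alpha$ occurs in a derivation from $K$ that uses singletons.

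Let $U$ be the set of atoms of $H$ false in $M$. All instances for them are false in $M$. If one is live in $K$, then its only literal that can be false in $M$ is the selected one, which therefore names an atom of $U$. So $U$ is a trap for $K$.

*Free layer.* Under hypothesis 2 there is nothing to prove. Otherwise let $K_0,K_1,\dots,K_t=M$ be a construction, and let $S_i$ be the restriction of $K_i\setminus K$ to $H$. Then $S_0=\emptyset$ and $|S_i|\le w$. Also $K\cup S_i\subseteq M$, and this set contains the restriction of $K_i$ to $H$ and the lower levels.

By locality and persistence, an instance for an atom of $H$ that is true or false in $K_i$ has the same value in $K\cup S_i$. So a step that adds $\alpha\in H$ is an (I1) inference from $K\cup S_i$. If a step adds $\neg U$, all instances for atoms of $U\cap H$ are false in
$$K\cup S_{i+1}=K\cup S_i\cup\neg(U\cap H).$$
Thus $U\cap H$ is unfounded for $K\cup S_i$, and (I2) applies. Hence $S_0,\dots,S_t$ is a derivation from $K$, as required. $\Box$

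### A.3 The Evaluation Machine

*Proof of Lemma 5.6.* Code an individual by its position in the encoding of $D$, and a relation by its truth table, with argument tuples in lexicographic order. Objects of order at most $k$ have codes of small length. So do ground atoms, instances, and sets of at most $2w$ signed atoms. Pad all codes to a common length $z=\exp_{k-1}(n^{d'})$.

Call a condition on a set $K$ *elementary* if it is expressed by a fixed formula, with Boolean connectives and quantifiers over strings of length $z$, from two kinds of tests:

- tests decidable from $D$ in time polynomial in $z$;
- tests of the form $\ell\in K$.

The first kind includes validity of codes, truth-table lookup, and membership in coded sets.

Let $S$ be a coded set. Consistency of $K\cup S$ is elementary. For each expression $E$ of the program, so are the conditions that $E$ is true, or false, at $\bar e$ in $K\cup S$ under a given assignment. This follows from Definition 2.2 by induction on $E$. Indeed, $d_i$ completes $E_i$ iff it agrees with $E_i$ at every tuple where $E_i$ is defined. All objects quantified here are arguments, so they have order at most $k$. Consequently liveness, naming, (I1) and (I2) are elementary for $K\cup S$.

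For (I3), fix one of the finitely many selections, and evaluate everything in $K\cup S$. Call an atom *bad* if one of the following holds:

- it is true;
- it has a live instance in which all selected literals are true;
- it has a live instance with a selected literal that is not true and names no atom.

Draw an edge $\beta\to\gamma$ if a live instance for $\beta$ has a selected literal that is not true and names $\gamma$. Badness and edges are elementary. The traps are exactly the sets that are closed under edges and contain no bad atom. So $\alpha$ belongs to a trap iff no bad atom is reachable from $\alpha$.

Finally, $\ell\in\Phi_w(K)$ iff $\ell\in K$ or some set containing $\ell$ is reachable from $\emptyset$ by derivation steps. Thus membership in $\Phi_w(K)$ is expressed by a fixed formula $\varphi(\ell)$, built from elementary conditions with connectives, quantifiers, and reachability on strings of length $z$.

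The machine evaluates $\varphi$ from the top down. It keeps a subformula, the values of its free variables, a polarity, and a round counter that starts at $r$. Connectives and quantifiers are evaluated by existential or universal branching, dualized when the polarity is negative. Reachability is evaluated as $\rho_z$, where
$$\rho_0(x,y)\equiv x=y\vee\mathit{edge}(x,y),\qquad
\rho_{i+1}(x,y)\equiv\exists v\,\bigl(\rho_i(x,v)\wedge\rho_i(v,y)\bigr).$$
Each branch follows one conjunct and overwrites the old endpoints.

Within $z^{O(1)}$ steps, every branch arrives at a test. It decides a test of the first kind and halts. At a test $\ell'\in K$, it erases the current subformula and assignment, keeps $\ell'$ and the polarity, and decrements the counter. If the counter is still positive, it restarts with $\varphi(\ell')$. Otherwise it decides $\ell'\in K_0$ or its negation, which takes small alternating time by (1).

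Every branch passes through at most $r$ rounds. The rounds share one small time bound and reuse the same small space. $\Box$

### A.4 The Upper Bounds

*Proof of Theorem 5.1.* Lemma A.4 gives the statement about models. Since $\log f$ is small, we can choose $w=\exp_{k-1}(n^d)$ with $w\ge g(n)(2+g(n))$ and $r:=f(n)w\le2^w$. By Lemma A.4, the well-founded model is $\Phi_w^r(\emptyset)$.

An alternating machine guesses $r$ and verifies it on a universal side branch. This takes small time, by admissibility and (1). On the other branch it runs the machine of Lemma 5.6. It uses small space, and its time is $f(n)$ times a small function. $\Box$

*Proof of Theorem 5.2.* Stratified linear programs are descending, have no free layers, and have a two-valued well-founded model. They define all queries in $(k-1)$-EXPSPACE, by Lemma 4.2 with `Ord` quantified existentially. This gives the three lower bounds.

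For the upper bounds, choose $w=r=\exp_{k-1}(n^d)$ large enough for Lemma A.6. By Lemmas A.1(b) and A.6, the well-founded model is $\Phi_w^r(\emptyset)$. By Lemma 5.6 and (1), membership in it is decidable in small space.

Now suppose that the predicates of free layers have order at most $k$. They then have a small number of ground atoms, so we can enumerate all two-valued assignments $G$ to these atoms in small space. For each $G$, put $N=\Phi_w^r(G)$ and check that:

1. $N$ is consistent, decides every atom, and satisfies (M0);
2. $\Phi_w^r(N^-)=N$.

Lemma 5.6 and (1) decide membership in $N$ in small space. A second application decides membership in $\Phi_w^r(N^-)$. Both checks are then nested loops, of fixed depth, over strings of small length.

Every stable model $M$ arises from its own restriction $G$ to the free layers, by Lemma A.6 under hypothesis 2. It passes the first check by definition, and the second by Lemma A.6 under hypothesis 1.

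Conversely, suppose that $N$ passes both checks. Condition (M2) holds because $N$ has no undefined atoms. Let $X$ be the set of atoms obtainable from $N^-$ by repeated use of (I1). By (M0) and persistence, $X\subseteq N$. By the second check, all sets in the derivations that form $\Phi_w^r(N^-)$ are contained in $N$. Only (I1) introduces positive atoms, so induction along the rounds and derivations shows that these sets are contained in $N^-\cup X$. Hence $X$ contains every true atom of $N$, which is (M1).

The sets that pass are therefore exactly the stable models. Checking whether an output atom belongs to some or to all of them takes small space. $\Box$
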